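# Minimax Optimization with Near-Optimal Quantum Query Complexity and Noise Tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex-concave minimax problems in $d$ variables when a quantum algorithm can query only approximate function values. We show that an $\epsilon$-saddle point of any Lipschitz objective can be found with $\tilde O(d)$ queries, even if every value carries an adversarial error of $\epsilon/(d\,\mathrm{polylog})$. This improves the $\tilde O(d+d^{2/3}\epsilon^{-2/3})$ bound of Liu, Wan, Zhang, Sun and Lui, which also needs a Lipschitz Hessian and a far more accurate oracle. Both the query count and the tolerated error are optimal in the worst case, up to logarithmic factors. Even for convex minimization, the best quantum bound we know of at this error level was $\tilde O(d^3)$. The main new tool is a quantum subgradient estimator that comes with a sampled error bar. Our bounds concern queries, not running time.

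## 1 Introduction

The subject of this paper is the problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x,y),\tag{1}$$

where $f$ is convex in $x$ and concave in $y$, and $z=(x,y)\in\mathbb R^d$. Games and robust optimization problems commonly take this form.

For smooth objectives, $O(\epsilon^{-1})$ gradient queries give an $\epsilon$-saddle point [24]. With Hessian queries, the optimal rate is $\tilde\Theta(\epsilon^{-2/5})$ [31, 21]. Classical methods that see only function values use $O(d\epsilon^{-1})$ queries in the smooth case [27] and $O(d\epsilon^{-2})$ in the Lipschitz case [12].

Liu et al. [22, Theorem 4.5] combined Jordan's quantum gradient estimator [16] with lazy Hessians. Their method HAQZO$^+$ uses $\tilde O(d+d^{2/3}L_2^{2/3}R^2\epsilon^{-2/3})$ queries, where $L_2$ is the Lipschitz constant of the Hessian and $R$ bounds the distance to a solution.

If the oracle is essentially exact, known tools already do better. Cutting-plane methods for saddle points [25, 15], run with quantum subgradients [2, 9], use $\tilde O(d)$ queries. We regard that combination as the state of the art. Its query count matches the recent lower bound of Childs [10] (see also [3]). However, it tolerates only an error that is a higher power of $\epsilon/d$ and that shrinks polynomially with the Lipschitz constant.

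The information-theoretic limit on the error is much larger, about $\epsilon/d$ [26]. For minimization, simulated annealing reaches this limit with $\tilde O(d^{4.5})$ classical queries [5] or $\tilde O(d^3)$ quantum queries [20]. This leaves the following question.

*Can one algorithm for (1) have both the optimal number of queries and the optimal tolerance to oracle error?*

We show that it can, up to logarithmic factors.

- We give a filtered version of Jordan's estimator, together with a second sampler whose output bounds the estimator's error in every direction (Section 3).
- We solve (1) with $\tilde O(d)$ queries at error $\tilde\Omega(\epsilon/d)$, with no smoothness assumption (Theorem 4.6). The unconstrained and strongly-convex-strongly-concave cases follow (Section 4.3).
- We record why neither bound can be improved by more than logarithmic factors (Section 5).

**Table 1.** Query counts and tolerated errors, with Lipschitz constants and radii treated as constants.

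| Method | Problem | Oracle | Queries | Error |
|---|---|---|---|---|
| Mirror descent [12] | minimax | classical | $O(d\epsilon^{-2})$ | $\epsilon^2d^{-1/2}$ |
| HAQZO$^+$ [22] | minimax, Lipschitz Hessian | quantum | $\tilde O(d+d^{2/3}\epsilon^{-2/3})$ | at most $\epsilon^{4/3}d^{-28/3}$ |
| [25, 15] with [2, 9] | minimax | quantum | $\tilde O(d)$ | $\mathrm{poly}(\epsilon/d)$ |
| Annealing [20] | minimization | quantum | $\tilde O(d^3)$ | $\epsilon/d$ |
| **Theorem 4.6** | minimax | quantum | $\tilde O(d)$ | $\tilde\Omega(\epsilon/d)$ |

Several ingredients come from earlier work. We form the output from an accuracy certificate, as in [25]. We adapt the smoothing to a learner's distribution, as in bandit convex optimization [8], using Lewis's position [19]. Measuring gradient noise one direction at a time also underlies [23].

## 2 Preliminaries

**Assumption 2.1.** The function $f$ is convex-concave and $L_0$-Lipschitz on $\mathbb R^d$. The set $\mathcal Z=\mathcal X\times\mathcal Y$ is known, compact and convex, with diameter at most $R$.

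**Definition 2.2.** A point $\hat z\in\mathcal Z$ is an $\epsilon$-saddle point if $\max_{y\in\mathcal Y}f(\hat x,y)-\min_{x\in\mathcal X}f(x,\hat y)\le\epsilon$.

**Definition 2.3.** An oracle of accuracy $\epsilon_0$ is a unitary $|z\rangle|v\rangle\mapsto|z\rangle|v\oplus\tilde f(z)\rangle$, where $\tilde f$ is measurable and $|\tilde f-f|\le\epsilon_0$ on $\mathbb R^d$.

This is the oracle of [22]. Classical computation and randomness are free. Each quantum subroutine acts on a finite, classically chosen set of points.

We write $|\cdot|$ for the Euclidean norm, $\xi$ for a standard Gaussian vector, and $C$ for absolute constants. The relation $\asymp$ means equality up to such constants. Put $G=\max\{1,5L_0R/\epsilon\}$ and let $\delta$ be the failure probability. Let $L$ be the least power of two above $C_0\log(2dG/\delta)$, for a large constant $C_0$. Then $2^L$ exceeds every fixed polynomial in $d,G,L$ that occurs below. Set

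$$\alpha=L^{-10},\quad \beta=L^{-4},\quad \gamma=L^{-8},\quad \theta=L^{-14},\quad D=d/\gamma,\quad h=\alpha^7/D,\quad T=dL^{21}.$$

## 3 Subgradient Estimation via an Inexact Quantum Evaluation Oracle

Throughout this section, $\psi:\mathbb R^d\to\mathbb R$ is convex and $4^L$-Lipschitz, and we can query $\tilde\psi$ with $|\tilde\psi-\psi|\le\alpha$. We say that $\psi$ is *$\tau$-flat* if

$$\Pr[\psi(L\xi)+\psi(-L\xi)-2\psi(0)\le4\tau]\ge3/4.$$

The *excess* of a vector $p$ at $y$ measures its violation of the subgradient inequality:

$$\mathrm{ex}(p,y)=\langle p,y\rangle-\psi(y)+\psi(0)-\tau/4.$$

### 3.1 The Ideal Estimator

Let $\Omega(x)=(2\pi)^{-d/4}e^{-|x|^2/4}$. A *Fourier sample* of a function $\Psi$ with $\|\Psi\|_2\le1$ has density $|\hat\Psi(p)|^2$, and it fails with the remaining probability. An *ideal sample* is a Fourier sample of $\Omega e^{i\psi}$. This is Jordan's estimator with a Gaussian window. Adding a linear function to $\psi$ translates the sample by its slope.

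**Lemma 3.1.** Let $\psi$ be $\tau$-flat, let $|z|\le1$, and let $p$ be a Fourier sample of $\Omega e^{i\psi(\cdot+z)}$. For all $y$ and all $\lambda>0$,

$$\Pr[\mathrm{ex}(p,y)>\lambda]\le C|y|/\lambda+e^{-L^2/C}.$$

### 3.2 The Filtered Estimator and Its Error Bar

With $\tilde\psi$ in place of $\psi$, an inverse-polylogarithmic fraction of samples may be corrupted. A coordinatewise median need not repair this, because different runs can return different valid subgradients. We instead filter out large corruptions, then amplify the remaining ones in order to measure them.

Let $\mu$ be a known measure with finite support, and put $\|p\|_\mu=\int|\langle p,y\rangle|\,d\mu(y)$. Assume

$$\int|y|\,d\mu\le\alpha^7\qquad\text{and}\qquad |p|\le4^L\|p\|_\mu\ \text{ for all }p.\tag{2}$$

Let $\zeta=\sum_y\mu(\{y\})C_y\,y$, where the $C_y$ are independent standard Cauchy variables. Let $\zeta'$ be an independent copy, and let $t$ be uniform on $[0,1]$. Define

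$$Y=\zeta+t\zeta',\qquad F(x)=\mathbb E\,e^{i\tilde\psi(x+Y)},\qquad \chi(p)=\mathbb E\,e^{i\langle p,Y\rangle}\ge e^{-2\|p\|_\mu}.$$

**Algorithm 1 (three samplers).**

- `Plain` runs the ideal estimator with $\tilde\psi$ in place of $\psi$.
- `Filtered` takes a Fourier sample of $\Omega F$.
- `ErrorBar` picks uniformly one of the $J\le L$ pairs $(K,F_*)$ with $K\in\{1,2,4,\dots,1/\alpha\}$ and $F_*\in\{\operatorname{Re}F,\operatorname{Im}F\}$. It takes a Fourier sample $p$ of $\Omega e^{iKF_*}$ and forms $r^\circ=L^2(J\alpha p/K+\xi)$. It returns $r=r^\circ$ if $\|r^\circ\|_\mu\le L^4$, and $r=0$ otherwise.

**Lemma 3.2.** `Plain` and `Filtered` can be implemented with $O(1)$ queries, and `ErrorBar` with $O(1/\alpha)$ queries, so that the following hold.

(a) `Plain` is within $C\alpha$ in total variation of an ideal sample. `Filtered` is within $C\alpha$ of drawing an ideal sample $p$ and keeping it with probability $\chi(p)^2$.

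(b) The error bar satisfies $\|r\|_\mu\le L^4$ and $\mathbb E\|r\|_\mu\le C\alpha L^3$.

(c) Suppose $\psi$ is $\tau$-flat and `Filtered` succeeds with probability at least $1/2$. Then its output $p$ satisfies, for every $y$,

$$\mathbb E\big[\mathrm{ex}(p,y)^+;\ \text{success},\ \|p\|_\mu\le1\big]\le\frac CL\,\mathbb E|\langle r,y\rangle|.$$

Thus the error bar is valid in every direction, and it is small on average over the directions weighted by $\mu$.

## 4 Quantum Speedups for Minimax Optimization

Translate and rescale so that $\mathcal Z$ lies in the unit ball, $f$ is $G$-Lipschitz, and the target gap is $5$.

### 4.1 Choosing the Directions Online

An online learner will choose $\mu$ so that the error bars cannot accumulate at any one point.

Put $N=2d+1$, and let $A_0$ consist of $1/\theta$ stacked copies of $\frac{\theta}{3N}I_N$. For matrices $A_1,\dots,A_T$ with $N$ columns, write $V_t=\sum_{s=0}^tA_s^\top A_s$. Call $A_t$ *admissible* if it has at most four rows and each row $a$ satisfies

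$$|a|\le4^L\qquad\text{and}\qquad a^\top V_{t-1}^{-1}a\le\theta.$$

The next lemma is a martingale analogue of the concentration bounds behind $\ell_1$ row sampling [29, 11]. Online and adaptive sampling are studied in [30, 17].

**Lemma 4.1.** Let $(A_t,H_t)$ be an adapted sequence in which $A_t$ is admissible and $H_t:\mathbb R^N\to\mathbb R$ is positively homogeneous. Suppose

$$|H_t(w)-H_t(w')|\le10\big(|A_t(w-w')|+\mathbb E_{t-1}|A_t(w-w')|\big).$$

With probability at least $1-e^{-3L}$, every $w$ with $|w|\le3$ satisfies

$$\Big|\sum_{t=1}^T\big(H_t(w)-\mathbb E_{t-1}H_t(w)\big)\Big|\le\beta\Big(1+\sum_{t=1}^T\|A_tw\|_1\Big).$$

Now fix a finite family of *experts*, each a distribution on $\{|w|\le3\}$. In round $t$ the learner plays a mixture $\pi_t$ of experts. An adversary then picks an admissible $A_t$ and a positively homogeneous loss $H_t$ with $|H_t(w)-H_t(w')|\le5|A_t(w-w')|$.

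**Lemma 4.2.** Some deterministic learner guarantees, for every expert $e$,

$$\sum_t\mathbb E_{w\sim e}H_t(w)\ \ge\ \sum_t\mathbb E_{w\sim\pi_t}\big[H_t(w)-\beta\|A_tw\|_1\big]-3.$$

### 4.2 The Algorithm

Let $U\subset\mathcal Z$ be a finite $(4^LT)^{-1}$-net, and put $\rho=1/(4G)$. Each pair $(u_1,u_2)\in U^2$ defines an expert, namely the law of $(u_1,u_2+\rho e,1)$ with $e$ uniform on $\{\pm e_1,\dots,\pm e_d\}$.

Given $\pi_t$, let $\nu_1,\nu_2$ be the laws of its first two blocks, and let $\nu=\nu_1+\nu_2$. Let $c\in\mathcal Z$ be the mean of $\nu_1$. The function

$$\phi(u)=f(u_x,c_y)-f(c_x,u_y)$$

is convex and $2G$-Lipschitz, and $\phi(c)=0$. We assume $\epsilon_0\le\alpha h/2$, so $\phi$ can be evaluated to within $\alpha h$. A tilde marks a value computed from the oracle.

Lemma A.5 gives coordinates $\hat u=B(u-c)$ in which $\int\hat u\hat u^\top/|\hat u|\,d\nu=I/\gamma$. Put

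$$\Phi(x)=\phi(c+B^{-1}x),\qquad Q(v)=\Phi(v)+\Phi(-v).$$

For a function $a$, write $\|a\|_\nu=\int|a|\,d\nu$. For a vector $g$, write $\|g\|_\nu=\int|\langle g,\hat u\rangle|\,d\nu$. Since $c$ is the mean of $\nu_1$,

$$\|g\|_\nu\le3\|a\|_\nu\quad\text{whenever }a(u)=a(c)+\langle g,\hat u\rangle.\tag{3}$$

Given $v$, $\tau$, a sign and a slope $g$, the associated *cut* is

$$\ell(u)=\tilde\Phi(\pm v)-\tau/2+\langle g,\hat u\mp v\rangle.$$

Given a scale $s$ and a pilot cut $\ell_0$, we call $\ell$ *tame* if

$$\|\ell\|_\nu\le2^L,\qquad\|\ell\|_{\nu_1}\le s,\qquad\|\ell-\ell_0\|_\nu\le s,\qquad\ell(c)\ge-2-\beta s.$$

**Algorithm 2.** For $t=1,\dots,T$, do the following. Every sampler call uses a fresh uniform sign.

1. Obtain $\pi_t$ from the learner. Set $A_t=0$ and $\Gamma_t=0$.
2. *Padding.* Look for a vector $a$ with $|a|\le4^L$, $\mathbb E_{\pi_t}|a\cdot w|\le L^5$ and $a^\top V_{t-1}^{-1}a>\theta$. If one exists, shrink it until $a^\top V_{t-1}^{-1}a=\theta$, set $A_t=a^\top$, and go to step 7.
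3. *Search.* Start at $v=0$. Draw $L$ Gaussians $\xi$. If some $v'=v\pm L\xi$ has $\tilde Q(v')+1>2(\tilde Q(v)+1)$, move to $v'$ and repeat. Stop when no such point is found, or after $L$ moves. Set $\tau=\tilde Q(v)+1$.
4. Draw $s$ uniformly from $\{1,2,4,\dots,2^L\}$. Run `Plain` on $\Phi(\pm v+\cdot)/h$, and form the cut $\ell_0$ with slope $g_0=hp$. If $\|\ell_0\|_\nu>2^L$, go to step 7.
5. Let $\psi_\pm(x)=(\Phi(\pm v+x)-\langle g_0,x\rangle)/h$. Let $\mu$ be $h/(sL)$ times the image of $\nu$ under $u\mapsto\hat u$. Run `Filtered` $L$ times, forming cuts $\ell_1,\dots,\ell_L$ with slopes $g_0+hp$. Unless all runs succeed and all these cuts are tame, go to step 7.
6. The round is *active*. Run `ErrorBar` and set
$$b(u)=\tfrac hs\langle r,\hat u\rangle,\qquad \ell^\#=\frac{\ell_1+4}s,\qquad a_i=\frac{\ell_i-\ell_0}s\quad(i=1,2).$$
For $w=(u,u',1)$, define $A_tw=(\ell^\#(u),a_1(u'),a_2(u'),b(u'))$ and
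$$\Gamma_t(w)=\ell^\#(u)+\tfrac14\ell^\#(u)^++\tfrac14|a_1(u')-a_2(u')|-|b(u')|.$$
Extend $A_t$ linearly, and extend $\Gamma_t$ as the same function of $A_tw$.
7. Send $A_t$ and the loss $\Gamma_t(w)-\beta\|A_tw\|_1$ to the learner.

Finally, choose $\kappa_t\in[1,5/4]$ to maximize $\min_{u\in\mathcal Z}\sum\kappa_t\ell_t^\#(u)$, where the sum is over active rounds. Put $\lambda_t=\kappa_t/s_t$ and return $\hat z=\sum\lambda_tc_t/\sum\lambda_t$.

**Lemma 4.3.** Every $A_t$ is admissible, and at most $CdL^{15}$ rounds are padding rounds. With conditional probability at least $1-e^{-L/5}$, a search is *good*, meaning that

- both functions $\Phi(\pm v+\cdot)$ are $\tau$-flat;
- $|v|\le D$;
- $|\langle g,v\rangle|\le\frac\beta3\|g\|_\nu$ for all $g$.

**Lemma 4.4.** Condition on a round up to the start of step 5. Then $\|b\|_\nu\le L^5$ and $\mathbb E\|b\|_\nu\le\beta$. Suppose also that the search is good and that one run of `Filtered` gives a tame cut with probability at least $3/4$. Then, for all $u\in\mathbb R^d$,

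$$\mathbb E\big[(\ell(u)-\phi(u))^+\mid\ell\text{ tame}\big]\le\tfrac s3\big(\mathbb E|b(u)|+\beta\big).$$

**Lemma 4.5.** Every active round has $\mathbb E_{\pi_t}\Gamma_t\ge-2\beta-\|b\|_\nu$. After a good search, with probability at least $1/(CL^3)$ the round is *productive*, meaning that it is active and $\mathbb E_{\pi_t}\Gamma_t\ge\frac1{32}-2\beta-\|b\|_\nu$.

These lemmas give the main result, stated in the original units.

**Theorem 4.6.** Under Assumption 2.1, suppose the oracle has accuracy

$$\epsilon_0\le\frac{\epsilon}{dL^{89}},\qquad\text{where }L=O\Big(\log\frac{2d(1+L_0R/\epsilon)}\delta\Big).$$

Then Algorithm 2 makes $O(dL^{31})$ queries and returns an $\epsilon$-saddle point with probability at least $1-\delta$.

### 4.3 Unconstrained and Strongly-Convex-Strongly-Concave Problems

The restricted gap of [22] compares $\hat z$ with balls around the two blocks of a saddle point $z^*$.

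**Corollary 4.7.** Let $f$ be convex-concave and $L_0$-Lipschitz on $\mathbb R^d$.

(a) Suppose $f$ has a saddle point $z^*$ within distance $R$ of a known point $z_0$. Then $\tilde O(d)$ queries of accuracy $\tilde\Omega(\epsilon/d)$ give $\hat z$ with $|\hat x-x^*|,|\hat y-y^*|\le4R$ whose restricted gap at radius $4R$ is at most $\epsilon$.

(b) Suppose $f$ is $\mu_0$-strongly convex and $\mu_0$-strongly concave on $\mathcal Z$, with saddle point $z^*$. Then $\tilde O(d)$ queries of accuracy $\tilde\Omega(\mu_0\epsilon/d)$ give $|\hat z-z^*|^2\le\epsilon$.

Both statements hold with probability at least $1-\delta$.

## 5 Optimality

Convex minimization is a special case of (1), so its lower bounds apply. Childs [10, Corollary 6.9] proved that minimizing a convex quadratic over the unit ball to inverse-polynomial accuracy takes $\tilde\Omega(d)$ quantum evaluation queries, even with exact values.

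Such a quadratic $q$ fits Assumption 2.1. Take $M>2\max_{|x|\le2}|q(x)|$. Use $\max\{q(x),M(|x|-3/2)\}$ for $|x|\le2$, and $M(|x|-3/2)$ elsewhere. This function is convex and Lipschitz, and it equals $q$ on the unit ball. Each of its values is determined by at most three values of $q$ in that ball.

The error threshold is due to Risteski and Li [26] for classical algorithms. For completeness we give a short version that covers quantum queries.

**Proposition 5.1.** Let $0<a\le1/5$, $\epsilon=a^2/2$ and $\epsilon_0=16a^2\epsilon$. Finding an $\epsilon$-minimizer of a $1$-Lipschitz convex function on the unit ball, with probability $2/3$, takes $\Omega(e^{a^2d/4})$ quantum queries of accuracy $\epsilon_0$.

Taking $a^2=(\log d)^2/d$ shows that an error of order $\epsilon(\log d)^2/d$ already forces superpolynomially many queries.

## 6 Conclusion

Nearly linear quantum query complexity for convex-concave problems needs neither smoothness nor an oracle much more accurate than $\epsilon/d$.

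The result has three limitations. First, the learner and the grids are not computationally efficient, and we have not optimized the logarithmic exponents. Second, like [22] but unlike [20], we allow queries anywhere in $\mathbb R^d$. Third, the query bound is optimal at high accuracy. At low accuracy, dimension-free quantum gradient methods such as those of [4] can use fewer queries. A polynomial-time algorithm with the guarantees of Theorem 4.6 remains open.

## A Auxiliary Lemmas

**Lemma A.1** (van der Corput; [28, Chapter VIII]). Let $S$ be convex on an interval, with $S'\ge\lambda>0$ throughout or $S'\le-\lambda$ throughout. Then $|\int ae^{iS}|\le C(\sup|a|+\int|a'|)/\lambda$.

The nonsmooth case follows from the smooth one by mollification.

For the next lemma, write $\Delta_zk(x)=k(x+z)-k(x)$. Let $\Lambda$ be the image of $d\mu(y)\,dt/(\pi t^2)$ under $(y,t)\mapsto ty$, with $t\in\mathbb R$. This is the Lévy measure of $\zeta$. It is symmetric, and

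$$\int|e^{i\langle p,z\rangle}-1|^2\,d\Lambda(z)=2\|p\|_\mu.$$

**Lemma A.2** (Fock space isometry; [18, Theorem 1.1]). For bounded measurable $k$, let $Pk(x)=\mathbb E\,k(x+\zeta)$. For every $x$,

$$\sum_{j\ge0}\frac1{j!}\int|\Delta_{z_1}\cdots\Delta_{z_j}Pk(x)|^2\,d\Lambda^{\otimes j}=\mathbb E|k(x+\zeta)|^2.$$

Here the cited theorem is applied to the Poisson process of intensity $\Lambda$ whose symmetric sum is $\zeta$. Adding a point $z$ to that process shifts the sum by $z$.

**Lemma A.3** ([7, Theorem 2.1]). Square-integrable martingale differences $X_t$ satisfy

$$\Pr\Big[\big|\textstyle\sum X_t\big|\ge x,\ \sum(X_t^2+\mathbb E_{t-1}X_t^2)\le v\Big]\le2e^{-x^2/(2v)}.$$

**Lemma A.4.** Let $X_t\in[0,1]$ be adapted. Each of the inequalities $\sum X_t\le2\sum\mathbb E_{t-1}X_t+2x$ and $\sum\mathbb E_{t-1}X_t\le2\sum X_t+2x$ fails with probability at most $e^{-x}$.

*Proof.* Both $\exp\sum(X_t-2\mathbb E_{t-1}X_t)$ and $\exp\sum(\frac12\mathbb E_{t-1}X_t-X_t)$ are supermartingales. ∎

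**Lemma A.5** (Lewis's position [19]). The coordinates of Section 4.2 exist. They satisfy $\int|\hat u|\,d\nu=D$, $|g|\le\gamma\|g\|_\nu$ and $\|B^{-1}\|\le1$. With probability at least $1-e^{-L}$, a Gaussian $\xi$ satisfies $|\langle g,\xi\rangle|\le2\gamma L\|g\|_\nu$ for all $g$.

*Proof.* The vectors $u-c$ span $\mathbb R^d$, because of the shifts $\pm\rho e_i$. Hence $\int|B(u-c)|\,d\nu$ attains its minimum over $\det B=1$. Stationarity makes $\int\hat u\hat u^\top/|\hat u|\,d\nu$ a multiple of $I$, where points with $\hat u=0$ are omitted. Rescale $B$ so that this multiple is $1/\gamma$.

Taking the trace gives the first identity. Next, $|g|^2=\gamma\int\langle g,\hat u\rangle^2/|\hat u|\,d\nu\le\gamma|g|\,\|g\|_\nu$. Applied to $g=B^{-\top}q$, this gives $|B^{-\top}q|\le6\gamma|q|$.

Finally, put $\xi_u=\langle\xi,\hat u\rangle/|\hat u|$. Then

$$|\langle g,\xi\rangle|=\gamma\Big|\int\langle g,\hat u\rangle\xi_u\,d\nu\Big|\le\gamma L\|g\|_\nu+\gamma|g|\int|\hat u|(|\xi_u|-L)^+d\nu.$$

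The last integral has mean at most $De^{-L^2/2}$, so Markov's inequality finishes the proof. ∎

## B The Proof of Section 3

### B.1 The Proof of Lemma 3.1

Subtracting a supporting affine function does not change the law of the excess. We may therefore assume $\psi\ge\psi(0)=0$.

The set $A=\{x:\psi(x)+\psi(-x)\le4\tau\}$ is symmetric and convex, and $A/L$ has Gaussian measure at least $3/4$. A slab of half-width $1$ has smaller measure, so $A/L$ contains the unit ball. Gaussian concentration now gives $\Pr[\xi+z\notin A/32]\le e^{-L^2/C}$.

If $x\in A/32$, then $\psi(2x)\le\tau/4$. For $q\in\partial\psi(x)$, convexity gives

$$\tfrac12\langle q,y\rangle\le\psi(x+y/2)\le\tfrac12\psi(2x)+\tfrac12\psi(y).$$

So on $A/32$, the slope of $\psi$ along $e=y/|y|$ is at most $\omega_0=(\psi(y)+\tau/4)/|y|$.

Restrict the wave function to $A/32-z$. The discarded part has squared norm at most $e^{-L^2/C}$. Apply Lemma A.1 on each line parallel to $e$, and Plancherel's theorem in the other directions. For the restricted function, the spectral density of $\omega=\langle p,e\rangle$ is then at most $C/(\omega-\omega_0)^2$ when $\omega>\omega_0$. Integrate over $\omega>\omega_0+\lambda/|y|$ and add back the discarded part. ∎

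### B.2 The Proof of Lemma 3.2

We first analyze exact Fourier samples and treat the implementation in Step 6.

Define the Huber function on $\mathbb C$ by $\mathcal H(z)=|z|^2$ for $|z|\le\alpha$, and $\mathcal H(z)=2\alpha|z|-\alpha^2$ otherwise. It is convex, and $\mathcal H(z)\asymp\min\{|z|^2,\alpha|z|\}$. Set

$$\mathcal D(y)=\mathbb E\int_{\mathbb R}\mathcal H\big(\Delta_{ty}F(\xi)\big)\frac{dt}{\pi t^2}.$$

This function is positively homogeneous in $y$. We show that it is measured by `ErrorBar`, that it is small on average, and that it controls the excess.

**Step 1: the filter.** Since $\mathbb E e^{i\langle p,\zeta\rangle}=e^{-\|p\|_\mu}$, condition (2) gives

$$\mathbb E\big(1-e^{-|\zeta|^2/(2\lambda^2)}\big)=\mathbb E\big(1-e^{-\|\xi\|_\mu/\lambda}\big)\le\alpha^7/\lambda.$$

Therefore

$$\Pr[|\zeta|>\alpha^6]\le C\alpha.\tag{4}$$

Also $\|\Delta_z\Omega\|_2\le\min\{2,|z|\}$. Hence $\Omega F$ is within $C\alpha$ in $L^2$ of $\mathbb E[(\Omega e^{i\psi})(\cdot+Y)]$. The Fourier transform of the latter is $\chi\cdot\widehat{\Omega e^{i\psi}}$. This proves (a) for `Filtered`.

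**Step 2: the error bar measures $\mathcal D$.** For any $\Psi$, Plancherel's theorem gives

$$\int|\langle p,y\rangle|\,|\hat\Psi|^2dp=\int\|\Delta_{ty}\Psi\|_2^2\,\frac{dt}{2\pi t^2}.$$

We have $\Delta_z(\Omega k)=\Omega\Delta_zk+k(\cdot+z)\Delta_z\Omega$. So, whenever $|k|\le1$,

$$|y|+\int|\langle p,y\rangle|\,|\widehat{\Omega k}|^2dp\ \asymp\ |y|+\mathbb E\int|\Delta_{ty}k(\xi)|^2\frac{dt}{t^2}.\tag{5}$$

For real $|x|\le2$,

$$\sum_K\frac\alpha K|e^{iKx}-1|^2\asymp\min\{x^2,\alpha|x|\}.$$

The upper bound is a sum of geometric series. For the lower bound, keep the term with $K|x|\in[1,2]$, or the term $K=1/\alpha$ if $|x|<\alpha$.

Apply (5) to each $k=e^{iKF_*}$ and sum with weights $\alpha/K$. The Gaussian term in $r^\circ$ is independent and symmetric, so

$$\mathbb E|\langle r^\circ,y\rangle|\asymp L^2\big(\mathcal D(y)+|y|\big).\tag{6}$$

**Step 3: truncation is harmless.** Define

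$$m_j(\Psi)^2=\int\|\Delta_{z_1}\cdots\Delta_{z_j}\Psi\|_2^2\,d\Lambda^{\otimes j}=\int(2\|p\|_\mu)^j|\hat\Psi|^2dp.$$

The norm $\mathcal M(\Psi)=\sum_jm_j(\Psi)/j!$ is at least $\|e^{\sqrt{2\|p\|_\mu}}\hat\Psi\|_2$.

For a set $I$ of indices, let $\Delta_I=\prod_{i\in I}\Delta_{z_i}$ and $z_I=\sum_{i\in I}z_i$. The product rule reads

$$\Delta_{[j]}(F_*\Psi)(x)=\sum_{I\subseteq[j]}\Delta_IF_*(x)\,\Delta_{[j]\setminus I}\Psi(x+z_I).$$

In each term substitute $x'=x+z_I$, which reverses the differences of $F_*$. Now $\Lambda$ is symmetric and $F_*=Pk$ for some $|k|\le1$. Lemma A.2 therefore gives

$$m_j(F_*\Psi)\le\sum_i\binom ji\sqrt{i!}\;m_{j-i}(\Psi).$$

Since $\sum_i1/\sqrt{i!}<4$, we get $\mathcal M(F_*\Psi)\le4\mathcal M(\Psi)$. Moreover $m_j(\Omega)^2=\mathbb E\|\xi\|_\mu^j\le j!$, so $\mathcal M(\Omega)\le4$. Expanding $e^{iKF_*}$ in its power series yields

$$\mathbb E\,e^{2\sqrt{2\|p\|_\mu}}\le16e^{8K}.$$

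By Jensen's inequality and (2), we also have $\mathbb E\exp(\|\xi\|_\mu^2/(4\alpha^{14}))\le\sqrt2$.

If $\|p\|_\mu\le(4K+L^2)^2$ and $\|\xi\|_\mu\le L$, then $\|r^\circ\|_\mu\le CL^3\le L^4$. The two moment bounds thus give

$$\mathbb E\big[\|r^\circ\|_\mu;\ \|r^\circ\|_\mu>L^4\big]\le e^{-L^2/2}.$$

By (2), relation (6) also holds for $r$.

**Step 4: $\mathcal D$ is small on average.** We prove

$$\int\mathcal D\,d\mu=\mathbb E\int\mathcal H(\Delta_zF(\xi))\,d\Lambda(z)\le C\alpha L.\tag{7}$$

Together with (6) and (2), this gives (b).

Write $F=\mathbb E_{\zeta'}Pk$, where $k(x)=\int_0^1e^{i\tilde\psi(x+t\zeta')}dt$. By Jensen's inequality, it suffices to bound the expression with $Pk$ in place of $F$, averaged over $\zeta'$.

Let $q=\nabla\psi(\xi)$, which exists almost surely. Define $k^0$ like $k$, with the tangent plane of $\psi$ at $\xi$ in place of $\tilde\psi$. Then $k^0$ is a plane wave of frequency $q$ and amplitude at most $1$, and $Pk^0=e^{-\|q\|_\mu}k^0$. Hence

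$$\int\mathcal H(\Delta_zPk^0(\xi))\,d\Lambda\le e^{-\|q\|_\mu}\|q\|_\mu\int\mathcal H(e^{it}-1)\frac{dt}{\pi t^2}\le C\alpha L.$$

We have $\mathcal H(z+z')\le2\mathcal H(z)+2|z'|^2$. By the $j=1$ term of Lemma A.2, it remains to show

$$\mathbb E|(k-k^0)(\xi+\zeta)|^2\le C\alpha.\tag{8}$$

Let $\mathcal R(z)=\psi(\xi+z)-\psi(\xi)-\langle q,z\rangle\ge0$, and fix $z$ with $|z|\le3\alpha^6$. The function $\operatorname{arsinh}\partial_z\psi$ is bounded by $CL$. Its increment from $\xi$ to $\xi+z$ is nonnegative by convexity. The mean increment is at most $CL|z|$, because the two Gaussian laws are within $|z|$ in total variation. So, except with probability $\alpha$, the increment is at most $\alpha^4$. In that case

$$\mathcal R(z)\le\partial_z\psi(\xi+z)-\partial_z\psi(\xi)\le C\alpha^4(1+|\langle q,z\rangle|).$$

Apply this to $z=\zeta-\zeta'$ and $z=\zeta+2\zeta'$, using (4). Put $\sigma=|\langle q,\zeta'\rangle|$. Given $q$, the variables $\langle q,\zeta\rangle$ and $\langle q,\zeta'\rangle$ are independent Cauchy variables of the same scale. Thus $|\langle q,\zeta\rangle|\le\sigma/\alpha^2$ except with probability $C\alpha$. By convexity, outside an event of probability $C\alpha$,

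$$0\le\mathcal R(\zeta+t\zeta')\le C(\alpha^4+\alpha^2\sigma)\qquad\text{for all }t\in[-1,2].$$

There are two cases.

- If $\sigma\le1/\alpha$, the phases defining $k(\xi+\zeta)$ and $k^0(\xi+\zeta)$ differ by at most $C\alpha$.
- If $\sigma>1/\alpha$, the slope of $t\mapsto\mathcal R(\zeta+t\zeta')$ on $[0,1]$ is at most $\sigma/2$ in absolute value. Replace $\tilde\psi$ by $\psi$, at cost $\alpha$. Lemma A.1 then bounds both integrals by $C\alpha$.

This proves (8), and hence (7).

**Step 5: $\mathcal D$ controls the excess.** Assume $y\ne0$. Put $e=y/|y|$ and $\omega=\langle p,e\rangle$, and define $\omega_0$ by $\mathrm{ex}(p,y)=|y|(\omega-\omega_0)$. Let

$$F_0(x)=\mathbb E\big[1_{|Y|\le1}\,e^{i\psi(x+Y)}\big].$$

Then $|F-F_0|\le C\alpha$ everywhere. Lemma 3.1 and Jensen's inequality show that, for $1/2\le\lambda\le8^L$,

$$\int_{\omega>\omega_0+\lambda}|\widehat{\Omega F_0}|^2\le C/\lambda.\tag{9}$$

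Fix a smooth function $\vartheta$ with values in $[0,1]$ that equals $1$ on $[1,2]$ and vanishes outside $[1/2,4]$. For dyadic $\lambda\in[1,8^L]$, let $\Pi$ be the Fourier multiplier $\vartheta((\omega-\omega_0)/\lambda)$. It acts by

$$\Pi k(x)=\int\kappa(t)k(x+te)\,dt,\qquad|\kappa(t)|\le C\lambda(1+\lambda|t|)^{-3}.$$

In particular, $\|\Pi(\Omega k)-\Omega\,\Pi k\|_2\le C/\lambda$ whenever $|k|\le1$. We claim that

$$\lambda\|\Pi(\Omega F)\|_2^2\le C(1+\mathcal D(e)).\tag{10}$$

By (9), $\mathbb E|\Pi F_0(\xi)|^2\le C/\lambda$. Since $|\Pi F-\Pi F_0|\le C\alpha$, we have pointwise

$$|\Pi F|^2\le C\mathcal H(\Pi F)+4|\Pi F_0|^2.$$

Suppose first that the multiplier vanishes at $\omega=0$. Then $\int\kappa=0$, so $\Pi F=\int\kappa(t)\Delta_{te}F\,dt$. Jensen's inequality and $|\kappa(t)|\le C/(\lambda t^2)$ give $\mathbb E\,\mathcal H(\Pi F(\xi))\le C\mathcal D(e)/\lambda$. This proves (10) in this case.

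Otherwise $\omega_0<0$ and $\lambda\asymp|\omega_0|$. By (9), the left side of (10) is at most $C+C\alpha^2|\omega_0|$. The spectral mass of $\Omega F$ on $\{\omega>\omega_0/2\}$ is at most $C/|\omega_0|+C\alpha^2$. Its total mass is at least $1/3$, by the hypothesis on the success probability. So either $|\omega_0|\le C$, or mass at least $1/6$ lies at $|\omega|\ge|\omega_0|/2$. Now use (5) and the inequality $|z|^2\le2\mathcal H(z)/\alpha$ for $|z|\le2$. They give $|\omega_0|\le C+C\mathcal D(e)/\alpha$, and (10) follows.

When $\|p\|_\mu\le1$, we have $\omega-\omega_0\le2\cdot4^L$. Only $O(L)$ dyadic values of $\lambda$ are therefore needed. Summing (10) bounds the left side of (c) by $CL(|y|+\mathcal D(y))$. Part (c) now follows from (6).

**Step 6: implementation.** Let $|k|\le1$ have a known Lipschitz bound. A Fourier sample of $\Omega k$ can be simulated on a finite grid to any accuracy, as follows. Cut $\Omega$ off smoothly inside a large cube of side $S$. Multiply by $e^{-i\langle p_0,x\rangle}$, with $p_0$ uniform in $[0,2\pi/S)^d$. Sampling a Fourier-series frequency and adding $p_0$ gives exactly the Fourier law of the truncated function. These functions are uniformly approximated by trigonometric polynomials of a known degree. A quantum Fourier transform on a fine enough grid therefore suffices.

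This applies to $k=e^{i\psi}$. Using $\tilde\psi$ changes the grid state by at most $\alpha$, which proves (a) for `Plain`.

It also applies to $F$ and $e^{iKF_*}$. Indeed, a shift by $ty$ changes the law of $\zeta$ by at most $|t|/\mu(\{y\})$ in total variation, and the support of $\mu$ spans $\mathbb R^d$. So $F$ has a known Lipschitz bound.

On the finite grid, approximate $F$ uniformly by an average over sufficiently many classical samples of $Y$. A uniform superposition over these samples block-encodes multiplication by $F$, $\operatorname{Re}F$ or $\operatorname{Im}F$ with $O(1)$ queries. Applying the first block-encoding and measuring its ancilla implements `Filtered`. Hamiltonian simulation of a block-encoded Hermitian contraction for time $K$ and error $\eta$ costs $O(K+\log(1/\eta))$ uses [14]. This implements $e^{iKF_*}$ with $O(K+L^2)$ queries. Converting an expectation into a phase in this way goes back to [13].

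Choose all accuracies so that the total variation error is at most $e^{-L^2}$. The random quantities in (b) are at most $L^4$, and those in (c) are at most $e^{CL}|y|$. The stated bounds are therefore preserved. ∎

## C The Proof of Section 4

### C.1 The Proof of Lemma 4.1

List the rows of $A_0,\dots,A_T$ as $a_j$, and let $t(j)$ be the round of row $j$. After padding with zero rows, we may use a fixed set of at most $5T$ indices. Define the predictable vectors

$$q_{t,j}=1_{t(j)<t}\,V_{t-1}^{-1}a_j.$$

For every $t\ge1$ and every $w$, we have $w=\sum_j(a_j\cdot w)q_{t,j}$.

On sequences $x=(x_t)$, define the random Hilbert seminorm

$$\|x\|^2=\sum_tx_t^\top\big(A_t^\top A_t+\mathbb E_{t-1}A_t^\top A_t\big)x_t.$$

Admissibility and the Woodbury identity give $V_{t-1}^{-1}A_t^\top A_tV_{t-1}^{-1}\preceq2(V_{t-1}^{-1}-V_t^{-1})$. Telescoping yields

$$\sum_t|A_tq_{t,j}|^2\le2a_j^\top V_{t(j)}^{-1}a_j\le2\theta.$$

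By Lemma A.4 and a union bound, with probability at least $1-e^{-4L}$ every sequence $q_j=(q_{t,j})_t$ satisfies $\|q_j\|\le\sigma:=C\sqrt{\theta L}$.

For $\|y\|_1\le1$, put $q(y)=\sum_jy_jq_j$ and

$$Z(y)=\sum_t(H_t-\mathbb E_{t-1}H_t)(q_t(y)).$$

For fixed $y,y'$, the difference $Z(y)-Z(y')$ is a martingale. Its increments satisfy $\sum(X_t^2+\mathbb E_{t-1}X_t^2)\le C\|q(y-y')\|^2$.

We chain using Maurey's empirical method. Let $\mathcal N_i$ be the set of averages of $4^i$ vectors from $\{0,\pm e_j\}$, and let $\mathcal N_{-1}=\{0\}$. These sets are deterministic, and $|\mathcal N_i|\le(11T)^{4^i}$. On the event above, sampling coordinates with probabilities $|y_j|$ shows that each $y$ has some $y^{(i)}\in\mathcal N_i$ with $\|q(y-y^{(i)})\|\le\sigma2^{-i}$.

Let $I=\lceil\log_2T\rceil$. Apply Lemma A.3 and a union bound over all pairs in $\mathcal N_i\times\mathcal N_{i-1}$, for $0\le i\le I$. With probability at least $1-e^{-4L}$, every such pair at distance at most $3\sigma2^{-i}$ has $Z$-values within $C\sigma\sqrt L$. Cauchy–Schwarz also gives $|Z(y)-Z(y^{(I)})|\le C\sqrt T\sigma2^{-I}$. Hence

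$$\sup_{\|y\|_1\le1}|Z(y)|\le C\sigma L^{3/2}\le C\sqrt\theta L^2\le\beta.$$

For $w\ne0$, take $y_j=(a_j\cdot w)/S$, where $S=\sum_j|a_j\cdot w|$. Then $q_t(y)=w/S$ for all $t$. The claim follows from homogeneity and $\|A_0w\|_1\le1$. ∎

### C.2 The Proof of Lemma 4.2

We use minimax duality as in [1]. Put $H_t^\flat(w)=H_t(w)-\beta\|A_tw\|_1$. Define values of histories by

$$\mathcal V_T=-\min_e\sum_t\mathbb E_eH_t,\qquad\mathcal V_{t-1}=\min_\pi\sup_{(A_t,H_t)}\big(\mathbb E_\pi H_t^\flat+\mathcal V_t\big).$$

The learner plays a minimizer, so it suffices to show $\mathcal V_0\le3$.

The learner's moves form a finite-dimensional simplex. By the minimax theorem, the adversary may move first, using a finitely supported distribution over its moves. Choose nearly optimal distributions at every history. The resulting process satisfies

$$\mathcal V_0\le1+\mathbb E\Big[\sum_t\min_e\mathbb E_e\mathbb E_{t-1}H_t^\flat-\min_e\sum_t\mathbb E_eH_t\Big]\le1+\mathbb E\sup_{|w|\le3}\sum_t(\mathbb E_{t-1}H_t^\flat-H_t)(w).$$

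By Lemma 4.1 applied to $H_t^\flat$, the supremum is at most $\beta$ except with probability $e^{-3L}$. It is always at most $CT4^L$. Thus $\mathcal V_0\le3$. ∎

### C.3 The Proof of Lemma 4.3

We first check the hypotheses of Section 3 at step 5. By Lemma A.5 and (3), $\Phi$ is $2G$-Lipschitz and $|g_0|\le2^L$. So $\psi_\pm$ is $4^L$-Lipschitz, and its oracle error is at most $\alpha$. Also $\int|y|\,d\mu=hD/(sL)\le\alpha^7$ and $|p|\le(\gamma sL/h)\|p\|_\mu$. Thus (2) holds. In particular, $\|b\|_\nu=L\|r\|_\mu\le L^5$.

*Admissibility.* Because of the shifts $\pm\rho e_i$, every affine function $a$ satisfies $\|\nabla a\|_1\le(d/\rho)\|a\|_{\nu_2}$. The four functions in step 6 have $\nu_2$-norm at most $2^L+4$. So the corresponding rows have length at most $4^L$. They also satisfy $\mathbb E_{\pi_t}|a\cdot w|\le L^5$. Since step 2 found no vector, they are admissible.

*Padding.* Each padding round multiplies $\det V_t$ by $1+\theta$. Since $\log(\det V_T/\det V_0)\le CdL$, there are at most $CdL/\theta$ such rounds.

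*Search.* Except with probability $2L^2e^{-L}$, all Gaussians drawn satisfy $|\xi|\le L\sqrt d$ and the conclusion of Lemma A.5. Then $|v|\le L^3\sqrt d\le D$, and

$$|\langle g,v\rangle|\le2\gamma L^3\|g\|_\nu\le\tfrac\beta3\|g\|_\nu.$$

The quantity $\tilde Q(v)+1$ starts above $1/2$, doubles at each move, and stays below $4GD+2$. So the search stops before $L$ moves.

Except with probability $L(3/4)^L$, it stops at a point where one Gaussian triggers a move with probability at most $1/4$. A Gaussian that triggers no move has $Q(v\pm L\xi)\le2\tau$.

Subtract from $\Phi$ a supporting linear function at $0$. This preserves second differences and makes $0\le\Phi\le Q$. Therefore

$$\Phi(\pm v+L\xi)+\Phi(\pm v-L\xi)-2\Phi(\pm v)\le Q(v+L\xi)+Q(v-L\xi)\le4\tau,$$

which is the required flatness. ∎

### C.4 The Proof of Lemma 4.4

Since $\|b\|_\nu=L\|r\|_\mu$, the first two bounds follow from Lemma 3.2(b).

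After a good search, $\psi_\pm$ is $(\tau/h)$-flat. The definitions give

$$\ell(u)-\phi(u)=h\,\mathrm{ex}(p,\hat u\mp v)+(\tilde\Phi-\Phi)(\pm v)-\tau/4\le h\,\mathrm{ex}(p,\hat u\mp v).\tag{11}$$

By (3), a tame cut has $\|p\|_\mu\le3/L\le1$. A tame cut has probability at least $3/4$, so `Filtered` succeeds with probability at least $1/2$ for each sign.

Apply Lemma 3.2(c) to both signs, and use $\frac hs|\langle r,v\rangle|\le\|b\|_\nu$. The conditional expectation in the lemma is then at most $\frac{Cs}L(\mathbb E|b(u)|+\mathbb E\|b\|_\nu)$, which suffices. ∎

### C.5 The Proof of Lemma 4.5

Put $W_{ij}=1+\|\ell_i\|_{\nu_1}+\|\ell_i-\ell_j\|_{\nu_2}$. In an active round, $\int\ell^\#d\nu_1=\ell^\#(c)\ge2/s-\beta$. Using $x+\frac14x^+=\frac98x+\frac18|x|$, we obtain

$$\mathbb E_{\pi_t}\Gamma_t\ge\frac{W_{12}}{8s}-2\beta-\|b\|_\nu.\tag{12}$$

This gives the first claim.

For the second claim, use Lemma 3.2(a). At a cost of $CL\alpha$ in probability, we may assume that $\ell_0,\dots,\ell_L$ are independent ideal cuts, independent of $s$. Each of the last $L$ is then kept with probability $\chi(p)^2$.

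Let $\mathcal E$ be the event that both signs occur and that every cut satisfies $\ell_i(c)\le1$ and $\|\ell_i\|_\nu\le2^{L-3}$. We claim that $\Pr[\mathcal E]\ge1/2$.

- By (11) and Lemma 3.1, $\Pr[\ell_i(c)>1]\le ChD+e^{-L^2/C}\le\alpha$.
- By Plancherel's theorem, an ideal slope has $\mathbb E|g|^2\le4G^2+d$. Also $\|\ell_i\|_\nu\le CD(G+|g|)$. Markov's inequality therefore handles the norm condition.
- All signs agree with probability $2^{-L}$.

Let $W=\max_{i\ne j}W_{ij}$. On $\mathcal E$ we have $W\le2^{L-1}$. Both $\mathcal E$ and $W$ are symmetric in the cuts. Hence, with probability at least $1/(2(L+1)^3)$, the event $\mathcal E$ holds, $W_{12}=W$, and $2W\le s<4W$.

In that case all cuts are tame. Indeed, $\|\ell_i\|_{\nu_1}\le s$ and $\|\ell_i-\ell_j\|_\nu\le2W\le s$. Two cuts of opposite signs, with slopes $g_+$ and $g_-$, satisfy

$$\ell_i(c)+\ell_j(c)=\tilde Q(v)-\tau-\langle g_+-g_-,v\rangle\ge-1-\beta s,$$

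by (3) and the goodness of the search. Since $\ell_j(c)\le1$, we get $\ell_i(c)\ge-2-\beta s$.

A tame cut is kept with probability at least $e^{-12/L}$, so all are kept with probability at least $e^{-12}$. Finally, $W_{12}>s/4$, so (12) shows that the round is productive. ∎

### C.6 The Proof of Theorem 4.6

After rescaling, the hypothesis gives $\epsilon_0\le\alpha h/2$. Each round uses $O(L^2+1/\alpha)$ queries, for a total of $O(dL^{31})$.

Let $\mathcal F_{t-1}$ contain all earlier rounds, steps 1–4 of round $t$, and whether round $t$ is active. Given this information in an active round, $\ell_1$ and $\ell_2$ are independent cuts conditioned to be tame. Put $\bar a=\mathbb E_{t-1}a_1$ and

$$H_t=a_1+\tfrac14|a_1-\bar a|+\tfrac14|a_1-a_2|-|b|.$$

We evaluate $H_t$ at the second block of $w$ and extend it homogeneously. In other rounds put $H_t=0$.

By Lemmas 4.1, 4.3–4.5 and A.4, the following all hold with probability at least $1-\delta$.

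1. Every search is good.
2. In every active round, a run of `Filtered` gives a tame cut with probability at least $3/4$. A round violating this condition is active with probability at most $(3/4)^L$.
3. At least $T/(CL^3)$ rounds are productive.
4. The error bars satisfy $\sum_t\|b_t\|_\nu\le3\beta T$.
5. The conclusion of Lemma 4.1 holds for $H_t$.

For item 3, apply Lemma A.4 to the indicator that a round is a padding round, has a bad search, or is productive. Then subtract the $CdL^{15}$ padding rounds.

**The learner's gain.** An active round has $\mathbb E_{\pi_t}\|A_tw\|_1\le7+\|b_t\|_\nu$. Padding rounds contribute at most $CdL^{20}\le T$ to the sum of these quantities. Hence

$$\sum_t\mathbb E_{\pi_t}\big[\Gamma_t-2\beta\|A_tw\|_1\big]\ge\frac T{CL^3}-C\beta T>\beta T+10.$$

By Lemma 4.2, every expert $e$ satisfies

$$\sum_t\mathbb E_e\big[\Gamma_t-\beta\|A_tw\|_1\big]>\beta T+7.\tag{13}$$

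**One active round.** The following inequalities hold pointwise on $\mathbb R^d$. We have $\phi\ge\max\{\ell_1,\ell_2\}-(\ell_1-\phi)^+-(\ell_2-\phi)^+$. Taking expectations and using Lemma 4.4 gives

$$\frac{\phi+4}s\ge\ell^\#-(a_1-\bar a)+\tfrac12\mathbb E_{t-1}|a_1-a_2|-\tfrac23\big(\mathbb E_{t-1}|b|+\beta\big).$$

Multiply by any $\kappa\in[1,5/4]$. Use $\kappa x\le x+|x|/4$ and $\mathbb E_{t-1}|a_1-\bar a|\le\mathbb E_{t-1}|a_1-a_2|$. The result is

$$\frac\kappa s(\phi+4)\ge\kappa\ell^\#+\tfrac14|a_1-a_2|-|b|+(\mathbb E_{t-1}H_t-H_t)-\beta.\tag{14}$$

This holds for all such $\kappa$ at once, so it holds for the weights chosen at the end.

**The certificate.** By the minimax theorem,

$$\min_{u\in\mathcal Z}\sum_t\kappa_t\ell_t^\#(u)=\min_{u\in\mathcal Z}\sum_t\big(\ell_t^\#(u)+\tfrac14\ell_t^\#(u)^+\big).$$

Some $u_1\in U$ attains the right side to within $2$.

Fix any $u\in\mathcal Z$, and let $u_2\in U$ be a nearest net point. Let $e$ be the expert for $(u_1,u_2)$. Its second block has mean $u_2$, and on its support $\phi_t$ is within $1$ of $\phi_t(u)$. Sum (14) over the active rounds, average over $e$, and use item 5. We obtain

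$$\sum_t\lambda_t(\phi_t(u)+5)\ge\sum_t\mathbb E_e\big[\Gamma_t-\beta\|A_tw\|_1\big]-2-\beta-\beta T>0,$$

where the last step is (13). In particular, $\sum\lambda_t>0$. By convexity and concavity of $f$,

$$f(\hat x,u_y)-f(u_x,\hat y)\le-\frac{\sum_t\lambda_t\phi_t(u)}{\sum_t\lambda_t}<5.$$

Since $u$ was arbitrary, $\hat z$ has the required gap. ∎

### C.7 The Proof of Corollary 4.7

For (a), put $\lambda=\epsilon/(11R)$. Apply Theorem 4.6, with target gap $\lambda R$, to

$$f(x,y)+\lambda|x-x_0|-\lambda|y-y_0|$$

on the product of the balls of radius $5R$ around $x_0$ and $y_0$.

Compare $\hat z$ with $z^*$, and use $f(\hat x,y^*)\ge f(x^*,\hat y)$. This gives $|\hat x-x_0|+|\hat y-y_0|\le3R$, which implies the distance bounds. The gap of $f$ on the product is at most $\lambda R+10\lambda R=\epsilon$. The product contains the balls of radius $4R$ around $x^*$ and $y^*$.

For (b), use target gap $\mu_0\epsilon/2$ and the inequality $f(\hat x,y^*)-f(x^*,\hat y)\ge\frac{\mu_0}2|\hat z-z^*|^2$. ∎

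## D The Proof of Section 5

### D.1 The Proof of Proposition 5.1

Let $f_0(x)=\max_{|p|\le1}(\langle p,x\rangle-|p|^2/2)$. For a unit vector $v$, define $f_v$ by adding the constraint $\langle p,v\rangle-|p|^2/2\le-a^2$ to this maximum. Then $f_v$ is convex and $1$-Lipschitz, $f_v\le f_0$, and $f_v(v)\le-a^2$.

Consider a point $x$ in the band $|\langle x,v\rangle|\le a|x|$.

- If $|x|\ge3a$, the maximizer $x/\max\{1,|x|\}$ for $f_0$ satisfies the extra constraint. So $f_v(x)=f_0(x)$.
- If $|x|<3a$, the point $p=x-4a^2v$ is feasible. So $f_v(x)\ge f_0(x)-8a^4$.

Thus the oracle that answers $f_0$ on the band and $f_v$ elsewhere has accuracy $8a^4=\epsilon_0$. No point of the band is $\epsilon$-optimal, since $f_v\ge-8a^4>-a^2/2$ there.

For uniform $v$, a fixed point lies outside the band with probability at most $2e^{-a^2d/2}$. Compare the algorithm's run on this oracle with its run on $f_0$, using the hybrid argument [6]. An algorithm with $q$ queries outputs a point outside the band with probability $O((q+1)^2e^{-a^2d/2})$. The bound follows. ∎
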